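# Convex Prophet Problems with Unequal Exponents Are Hard to Solve to High Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the convex prophet problem, a gambler buys a divisible commodity from suppliers who arrive in sequence with independent random convex costs. Qin, Rajagopal, Vardi and Wierman showed that the optimal policy is computable in polynomial time when the costs are monomials $a_ix^p$ with a common exponent. We show that the common exponent is essential. For any two distinct positive integer exponents, computing the optimal expected cost, or the optimal first purchase, to polynomially many bits is #P-hard. If one supplier is linear, one is cubic and all others are quadratic, both tasks are PSPACE-complete under Turing reductions. The hard instances have coefficients of exponential range. The hardness concerns high precision only: a $(1+\varepsilon)$-approximation takes time polynomial in the input size and $1/\varepsilon$.

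## Keywords

Prophet inequality, procurement, dynamic programming, computational complexity

## 1. INTRODUCTION

Suppose that a utility must contract for a fixed amount of generation capacity. Generators come forward one at a time, each revealing a convex cost function drawn from a known distribution, and each contract must be signed before the next offer is seen. Qin, Rajagopal, Vardi and Wierman [1] introduced this model and described the optimal policy by a dynamic program. They showed that it runs in polynomial time for polynomial costs of the form $c_i(x)=a_ix^p$, where $p$ is the same for all suppliers. Generators use different technologies, so it is natural to ask how far this algorithm extends when the exponents differ.

We show that, unless FP = #P, it does not extend to any pair of distinct integer exponents. This holds even for quadratic and cubic costs, where the cost-to-go functions are analytic and the gambler buys a positive amount at every stage. Moreover, adding one linear and one cubic supplier to a quadratic instance makes the problem PSPACE-complete. Both results concern running time polynomial in the number of bits of accuracy, which the algorithm of [1] achieves.

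Later work on this model [2] and on its linear case [3, 4] studies competitive ratios. On the computational side, the closest result is due to Oliveira, Singh and Singla [5], who prove #P-hardness of the optimal policy for one divisible item with concave valuations. Single-item stochastic inventory control is also #P-hard [6], and we borrow from that literature the idea of encoding a counting problem in a sum of independent variables. PSPACE-hardness is known for online stochastic matching [7] and for multistage programs whose distributions depend on the decisions [8].

The present model gives a reduction much less to work with: (i) the state is one real number, (ii) the costs are monomials, with no breakpoints or capacities, and (iii) chance affects only the cost coefficients, independently of the decisions. We know of no earlier hardness result under these restrictions.

## 2. MODEL AND PRELIMINARIES

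Fix a finite set $\mathcal E$ of positive integers. An instance consists of a demand $C>0$ and $n$ suppliers with costs $c_i(x)=a_ix^{p_i}$. The exponents $p_i\in\mathcal E$ are deterministic. The coefficients $a_i>0$ are independent, and their finite distributions are listed explicitly. All numbers are rationals written in binary. Rescaling the coefficients gives the normalization $C=1$ of [1].

The gambler sees $a_i$ and then chooses $x_i\ge0$, subject to $\sum_ix_i=C$. If demand $r$ remains before supplier $i$ arrives, the optimal expected cost is
$$V_n(r)=\mathbb E\,c_n(r),\qquad V_i(r)=\mathbb E\min_{0\le x\le r}\{c_i(x)+V_{i+1}(r-x)\}.$$

We study two tasks. Each takes an instance and an integer $B$ written in unary.

- **COST:** output $V_1(C)$ to within $2^{-B}$.
- **PURCHASE:** output the optimal $x_1$ to within $2^{-B}$. Here the first supplier is deterministic and strictly convex, so $x_1$ is unique.

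Hardness refers to polynomial-time Turing reductions.

### 2.1 Price curves

We build instances from the last supplier to the first. The last supplier is always deterministic and strictly convex. The *price curve* $P$ of the suppliers placed so far is the derivative of their cost-to-go function, extended by zero to negative arguments. A strictly convex monomial has marginal cost $(x/t)^q$ with $q\ge1$, and we call $t$ its *size*.

**LEMMA 1.** *Let $P$ be continuous and nondecreasing with $P(0)=0$. Prepending a supplier gives the price curve $r\mapsto\mathbb E\,\pi(r)$, which has the same properties. For a realized linear cost $bx$, the clearing price is $\pi=\min\{P(r),b\}$. For a realized marginal cost $(x/t)^q$, the gambler buys $x=t\pi^{1/q}$, where $\pi$ is the unique solution of*
$$\pi=P(r-t\pi^{1/q}).\tag{1}$$
*In this case the leftover $r'=r-x$ is an increasing, 1-Lipschitz function of $r$, and every trial price $\hat\pi\ge0$ satisfies*
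$$|\pi-\hat\pi|\le|\hat\pi-P(r-t\hat\pi^{1/q})|.\tag{2}$$

*Proof.* The formulas for $\pi$ are the first-order conditions, and $\pi$ is the derivative of the minimum by the envelope theorem. The claim about $r'$ follows from $r=r'+tP(r')^{1/q}$. Uniqueness and (2) hold because $\pi\mapsto\pi-P(r-t\pi^{1/q})$ increases at rate at least one. ∎

Consequently, on any interval $[0,C']$, prepending a supplier raises neither the price curve nor its Lipschitz constant. By (2), it also does not increase the uniform distance between two price curves.

We may therefore allow a strictly convex supplier to be *absent*, meaning $t=0$. Replacing each such size by a small positive number of polynomial bit length changes the final curve by less than any prescribed $2^{-B}$.

Let **PRICE** be the task of computing $P(C)$ to within $2^{-B}$ for instances built in this way.

**LEMMA 2.** *PRICE reduces to COST. It also reduces to PURCHASE, by adding one deterministic supplier with any chosen exponent greater than one.*

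*Proof.* On $[0,C+1]$, the values and the Lipschitz constant of $P$ are at most exponential in the input size. Hence a difference quotient of $V_1$ with exponentially small step approximates $P(C)$. For the second claim, prepend a supplier of exponentially small size $t$. Then $(x_1/t)^q=P(C-x_1)$ and $x_1\le tP(C)^{1/q}$. ∎

## 3. LIMITS OF THE DYNAMIC PROGRAM

Our first result determines, assuming FP ≠ #P, which sets of exponents are tractable. Its first sentence is due to [1].

**THEOREM 1.** *If $|\mathcal E|=1$, then COST and PURCHASE are solvable in polynomial time. If $|\mathcal E|\ge2$, both are #P-hard, even when every coefficient takes at most two values.*

**THEOREM 2.** *For every $\mathcal E$, COST and PURCHASE are solvable in polynomial space. Both are PSPACE-hard on instances in which one supplier is linear, one is cubic and all others are quadratic.*

We prove the lower bounds in Sections 4–6. For the upper bounds, take $C=1$.

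With a common exponent $p=q+1$, we have $V_i(r)=A_ir^p$, where
$$A_i=\mathbb E\big(a_i^{-1/q}+A_{i+1}^{-1/q}\big)^{-q},$$
or $A_i=\mathbb E\min\{a_i,A_{i+1}\}$ when $p=1$. These maps are 1-Lipschitz in $A_{i+1}$, so rounding errors only add. The first purchase is then explicit.

For general exponents, restrict purchases to a grid of exponentially small mesh $\Delta$. Rounding purchases down and giving the remainder to the last supplier costs at most $n\Delta$ times the largest marginal cost. The restricted recursion can be evaluated depth first in polynomial space. This also solves PURCHASE, since $c_1(x)+V_2(1-x)$ exceeds its minimum by at least $a_1|x-x_1|^{p_1}$.

High precision is necessary for hardness, as in other convex dynamic programs with a scalar state [6, 9]. Let $1/\varepsilon\ge2$ be an integer. Given any policy, discard purchases below $\varepsilon/n$, divide the others by $1-\varepsilon$, round them up to multiples of $\varepsilon^2/n$, and stop buying when demand is met. The cost grows by a factor $1+O(\varepsilon)$. Dynamic programming on this grid is therefore a fully polynomial approximation scheme.

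## 4. TWO EXPONENTS

We reduce from the #P-complete problem of counting subset sums. The input consists of positive integers $w_1,\dots,w_m$ with total $W$ and an integer target $0<z<W$. Let $\xi$ be the sum of a uniformly random subset. We may assume that $m$ is large, so it suffices to find $\Pr[\xi=z]$ to within $O(4^{-m})$. Constants in this section depend only on the two exponents.

**LEMMA 3.** *Let $\zeta=hW$ be sufficiently small, and suppose that $P(r)=\Pi(1+O(\zeta))$ for $|r/R-1|\le2\zeta$. Prepend $m$ suppliers, of which the $i$th is absent with probability $1/2$ and otherwise has marginal cost $\Pi\,(x/(hw_iR))^q$. If the initial demand is $R(1+hz)$ with $0\le z\le W$, the demand left after these suppliers is*
$$R\big(1+h(z-\xi)+O(\zeta^2)\big),$$
*where $\xi$ is the total weight of those present.*

*Proof.* Every clearing price is at most $P(R(1+\zeta))\le2\Pi$. Thus supplier $i$ sells at most $2hw_iR$, and the final leftover lies in the stated interval on every path. By Lemma 1, each clearing price is a conditional expectation of $P$ at that leftover, so it equals $\Pi(1+O(\zeta))$. A present supplier therefore sells $hw_iR(1+O(\zeta))$. ∎

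This settles the case of exponents $1$ and $q+1$. A last supplier with marginal cost $x^q$, preceded by a supplier with cost $x$, gives $P(r)=\min\{r^q,1\}$. Apply Lemma 3 with $R=\Pi=1$ and $h=4^{-m}W^{-2}$. The price at demand $1+hz$ is
$$1+qh\,\mathbb E\min\{z-\xi,0\}+O(h^2W^2).$$
Its second difference in $z$ is $-qh\,(\Pr[\xi=z]+O(4^{-m}))$, as required.

For the rest of the section, the exponents are $q+1$ and $\bar q+1$ with $1\le q<\bar q$. The last supplier has marginal cost $x^q$, and $r_n$ denotes the amount bought from it. Put $\lambda=\bar q/q$. The price curves are now smooth, so there is no corner with which to test whether $\xi=z$. We replace the corner by a coarse test and an amplifier.

Every price curve has *elasticity* $e(r)=rP'(r)/P(r)$ in $[q,\bar q]$. Indeed, for a supplier with marginal exponent $q_i$, both terms of $r=P^{-1}(\pi)+t\pi^{1/q_i}$ have elasticity in $[1/\bar q,1/q]$. Hence $\pi(r)$ has elasticity in $[q,\bar q]$, and averaging preserves this. Differentiating $r=r'+tP(r')^{1/q_i}$ gives
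$$\frac{d\log r'}{d\log r}=\frac{r}{r'+e(r')x/q_i}\le\lambda.\tag{3}$$
This factor is also $1+O(x/r)$.

### 4.1 A coarse test

**LEMMA 4.** *There is a smooth function $\beta$ on $(0,\infty)$, depending only on $q$ and $\bar q$, such that $\beta(r)=O(\min\{r,1/r\})$, the number $\beta(1)$ is algebraic and at least $1/2$, and*
$$\mathbb E\Big[\beta(r_n)\,\frac{d\log r_n}{d\log C}\Big]\tag{4}$$
*can be computed to within $2^{-B}$ in polynomial time using PRICE.*

*Proof.* Let $\pi_t(r)$ solve $r=\pi^{1/q}+t\pi^{1/\bar q}$. Just before the last supplier, insert a supplier that has marginal cost $(x/t)^{\bar q}$ with probability $\theta$ and is otherwise absent. The price curve of these two suppliers is $(1-\theta)\pi_0+\theta\pi_t$.

At each earlier stage, differentiating (1) gives $\partial_\theta\pi=(\partial_\theta P)(r')\,dr'/dr$. The price of the whole instance therefore satisfies
$$\partial_\theta P(C)\big|_{\theta=0}=\mathbb E\Big[(\pi_t-\pi_0)(r_n)\,\frac{dr_n}{dC}\Big].\tag{5}$$

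To approximate (5) by a difference quotient, we bound $\partial_\theta^2P(C)$ for $0\le\theta\le1/2$. Consider $f(u,\theta)=\log P(e^u)$. For the last two suppliers, its first and second partial derivatives are bounded by a constant, since $\pi_t\le\pi_0$ and $\log\pi_t(e^u)$ has bounded first and second derivatives.

Each further supplier acts on $f$ by two inversions in the first variable and two log-sum-exp operations. The derivative in that variable always stays between positive constants. If $M_1,M_2\ge1$ bound the first and second partial derivatives, each operation replaces these bounds by $O(M_1)$ and $O(M_1^2M_2)$. Thus $|\partial_\theta^2P(C)|\le C^q2^{O(n^2)}$, and a step of polynomial bit length suffices.

Let $\gamma=1-q/\bar q$ and $K=\lceil(q+2)/\gamma\rceil$. For an integer constant $t_0$, define
$$\beta(r)=r\sum_{i=0}^K(-1)^i\binom Ki\pi_{it_0}(r).$$
The signed binomial coefficients sum to zero, so (4) is $C$ times a fixed linear combination of the quantities (5).

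For $r\le1$, the bound on $\beta$ follows from $\pi_t(r)\le r^q$. For $r\ge1$, write $\pi_t(r)=r^q\omega(tr^{-\gamma})$, where $\omega(t)=\pi_t(1)$. By the implicit function theorem, $\omega$ is smooth on $[0,\infty)$, including at zero. Its $K$th difference with step $t_0r^{-\gamma}$ is therefore $O(r^{-K\gamma})$, which gives $\beta(r)=O(1/r)$.

Finally, $\omega(0)=1$ and $\omega(t)\to0$ as $t\to\infty$, so $\beta(1)\ge1/2$ for large $t_0$. Each $\omega(it_0)$ is algebraic. ∎

### 4.2 An amplifier

The amplifier consists of very cheap suppliers that are occasionally absent. An absence is so expensive that it dominates the expected price, which stays proportional to $r^q$. A present supplier takes almost all of the demand, and equating marginal costs gives $(r')^q\propto r^{\bar q}$. Small relative changes in demand are thus multiplied by $\lambda$.

**LEMMA 5.** *Let $k,M$ be positive integers and let $\varepsilon\in(0,1/2)$ be rational. In time polynomial in $k$, $M$ and the bit length of $\varepsilon$, one can construct rationals $R,A>0$ and $k$ suppliers to precede the last one. Each is absent with probability $\varepsilon$ and otherwise has a fixed cost of exponent $\bar q+1$. At demand $r=Re^u$, the following hold.*

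1. *If $|u|\le M$, the price is $Ar^q(1\pm\varepsilon)$.*
2. *If $|u|\le M\lambda^{-k}$ and all $k$ suppliers are present, then*
$$\log r_n=\lambda^ku\pm\varepsilon,\qquad \frac{d\log r_n}{du}=\lambda^k(1\pm\varepsilon).$$

*Proof.* Choose integers $0=l_0<l_1<\dots<l_k$ such that
$$d_{ij}:=(\bar q-q)l_i-\bar q\,l_j+q\,l_{j-1}\ne0\qquad(1\le j\le i\le k).$$
We always have $d_{ii}<0$, and each $j<i$ excludes at most one value of $l_i$. A greedy choice thus gives $l_i\le l_{i-1}+i$.

Let $N_{ij}$ count the negative numbers among $d_{i1},\dots,d_{ij}$. For a large integer $T$, put $R_i=T^{l_i}$ and $A_i=\varepsilon^{N_{ii}}$. The $j$th supplier to be prepended has, when present, marginal cost
$$\psi_j(x)=A_{j-1}R_{j-1}^q(x/R_j)^{\bar q}.$$
Let $Q_j$ be the resulting price curve, with $Q_0(r)=r^q$. Below, $o(1)$ denotes a quantity bounded by $2^{\mathrm{poly}(k,M,\log(1/\varepsilon))}T^{-1/\bar q}$.

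We claim that, for $0\le j\le i\le k$ and $|\log(r/R_i)|\le M+1+k-j$,
$$Q_j(r)=\varepsilon^{N_{ij}}r^q(1+o(1)),\quad\text{with elasticity }q+o(1).\tag{6}$$
This holds for $j=0$. For the induction step, observe that
$$\psi_j(r)/r^q=A_{j-1}(r/R_i)^{\bar q-q}\,T^{d_{ij}}.$$

- If $d_{ij}<0$, the clearing price when the supplier is present is at most $\psi_j(r)=o(1)r^q$, and its elasticity is at most $\bar q$. Hence $Q_j$ and $Q_j'$ equal $\varepsilon Q_{j-1}$ and $\varepsilon Q_{j-1}'$ up to factors $1+o(1)$.
- If $d_{ij}>0$, the purchase satisfies $\psi_j(x)\le r^q$, so $x/r=o(1)$. The leftover $r'$ lies in the range where (6) holds for $j-1$. By (3), the price $Q_{j-1}(r')$ has the same value and elasticity as $Q_{j-1}(r)$, up to factors $1+o(1)$.

This proves (6).

Now let the $j$th supplier be present at demand $r=R_je^u$, with $|\lambda u|\le M+1/2$. For $r'=R_{j-1}e^{u'}$ with $|u'|\le M+1$, we have $r'/r=o(1)$ and
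$$\log\frac{Q_{j-1}(r')}{\psi_j(r-r')}=qu'-\bar qu+o(1).$$
The true leftover is the unique zero of the left side, so it has $u'=\lambda u+o(1)$. By (3) and (6), $du'/du=\lambda+o(1)$.

Iterate from $j=k$ down to $j=1$, and take $R=R_k$ and $A=A_k$. A value of $T$ with polynomial bit length makes all errors at most $\varepsilon$. ∎

*Proof of Theorem 1.* Set $M=4m$, and let $k$ be the least integer with $\lambda^k\ge4^m(MW)^2$. Put $h=M\lambda^{-k}$, $\zeta=hW$ and $\varepsilon=\zeta/k$. Both $\zeta$ and $\lambda^k\zeta^2$ are at most $4^{-m}$.

Build the amplifier, apply Lemma 3 with $\Pi=AR^q$, and take $C=R(1+hz)$. The demand entering the amplifier is $Re^u$, where
$$\lambda^ku=M(z-\xi)+O(4^{-m}).$$
By (3), the suppliers of Lemma 3 contribute a factor $1+O(\zeta)$ to $d\log r_n/d\log C$. This derivative is therefore $O(\lambda^k)$ on every path. There are three kinds of paths.

- Some amplifier supplier is absent. These paths have probability at most $k\varepsilon\le4^{-m}$, and $\beta$ is bounded.
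- All amplifier suppliers are present and $\xi\ne z$. Then $|\lambda^ku|\ge M/2$. Since $r_n$ increases with $u$, Lemma 5 applied at $\pm M\lambda^{-k}/2$ gives $|\log r_n|\ge2m-1$. Thus $\beta(r_n)=O(4^{-m})$.
- All amplifier suppliers are present and $\xi=z$. Then $\log r_n=O(4^{-m})$, and the derivative is $\lambda^k(1+O(4^{-m}))$.

Hence (4) equals
$$\lambda^k\big(\beta(1)\Pr[\xi=z]+O(4^{-m})\big).$$
Lemmas 4 and 2 complete the reduction. Every supplier used has at most two realizations. ∎

## 5. A SIMPLE MACHINE

When prices lie in a narrow range, a small quadratic supplier of random size averages translates of the price curve, while a large one shears its graph. We first show that idealized versions of these two operations can evaluate quantified Boolean formulas. Auxiliary symbols from Section 4 are reused with new meanings.

The machine holds a function $g_j:\mathbb R\to\mathbb R$ in each *cell* $j\in\mathbb Z$. Initially
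$$g_j(y)=y-\eta|y|+H_j,\tag{7}$$
where $0<\eta\le1/2$ and the *data* $H:\mathbb Z\to\{-1,0,1\}$ has finite support. A program is a sequence of steps of two kinds.

- A *mix* with a finitely supported distribution $\mu$ on $\mathbb Z$ replaces each $g_j$ by $\sum_d\mu(d)g_{j-d}$.
- A *shear* replaces each $g_j$ by $Sg_j$, where $Sg(y)$ is the unique solution $u$ of $u=g(2y-u)$.

A shear sends a slope $s$ to $2s/(1+s)$ and does not increase $|g(0)|$. Thus every cell always has slopes in $[1/2,2]$ and satisfies $|g_j(y)|\le2|y|+1$.

**LEMMA 6.** *From a quantified Boolean formula $\Phi$, one can compute in polynomial time the nonzero entries of $H$, a cell $j^*$, and a sequence of $T=\mathrm{poly}(|\Phi|)$ steps together with the support of each mix, so that the following holds. For every rational $\eta\in(0,1/2]$, there are mixing probabilities for which the final value $g_{j^*}(0)$ is positive if $\Phi$ is true and negative otherwise, and*
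$$|g_{j^*}(0)|\ge\eta^{\mathrm{poly}(|\Phi|)}.$$
*These probabilities can be computed to $B$ bits in time polynomial in $|\Phi|$, $B$ and the bit length of $\eta$.*

*Proof.* A *wedge* is a function equal to $s^-y$ for $y\le0$ and to $s^+y$ for $y\ge0$, where $2\ge s^-\ge s^+\ge1/2$. Its *gap* is $s^--s^+$. At any time, all but finitely many cells hold the same wedge $b$, which we call the *blank*. The map $s\mapsto2s/(1+s)$ has derivative at least $2/9$ on $[1/2,2]$, so the blank always has gap at least $2\eta(2/9)^T$.

Let $\Phi$ be in prenex form with $m$ variables. For $w\in\{0,1\}^k$ with $k\le m$, write $\langle w\rangle=\sum_iw_i3^{i-1}$. A table $X:\{0,1\}^k\to\{\pm1\}$ is *stored at base $A$ in format $(v,\sigma)$* if $v$ is a wedge, $\sigma>0$, and
$$g_{A+\langle w\rangle}(y)=v(y)+\sigma X(w)\qquad\text{for all }w\text{ and }|y|\le\sigma.$$
The value $+1$ means true. As in the standard double-rail simulation by monotone circuits [10], we store every table together with its negation.

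*Loading the variables.* Assign distinct multiples of $3^m$ as bases to the two constants and the $2m$ literals. For the constant $\pm1$ at base $A$, set $H_A=\pm1$. For the $i$th variable at base $A$, set $H_{A+3^{i-1}}=1$ and $H_{A-3^{i-1}}=-1$. For its negation, reverse these signs.

Mix with the uniform distribution on $\{0,3^{i-1}\}$ for $i=1,\dots,m$. Cell $A+\langle w\rangle$ now holds
$$b+2^{-m}\sum_{w'\in\{0,1\}^m}H_{A+\langle w\rangle-\langle w'\rangle}.$$
Balanced ternary expansions are unique, so exactly one term is nonzero. For a constant it is $w'=w$, and for a literal of the $i$th variable it is $w$ with bit $i$ flipped. All these tables are therefore stored in format $(b,2^{-m})$.

*Forming several averages at once.* Let $\nu_1,\dots,\nu_J$ be distributions on bases. Choose $W\ge3^m$ such that all bases and all non-blank cells lie in $[-W,W]$. Mix with the law of $4iW-A$, where $i$ is uniform on $\{1,\dots,J\}$ and $A\sim\nu_i$. For $|j|\le W$, cell $4iW+j$ then holds
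$$\frac1J\sum_A\nu_i(A)\,g_{A+j}+\Big(1-\frac1J\Big)b,\tag{8}$$
because every other value of $i$ reads cells at distance at least $2W$ from the origin. The number $4iW$ serves as the base of the $i$th average.

*One round of gates.* Suppose that a family of tables, closed under negation and containing the constants, is stored in a common format $(v,\sigma)$. We show how to store $K$ tables of the form $f(X,Y)$ in a new common format. Each has its own inputs $X,Y$ from the family and its own function $f:\{\pm1\}^2\to\{\pm1\}$.

For $(a,c)\in\{\pm1\}^2$, let $Z_{ac}=1+aX+cY$ if $f(a,c)=-1$, and let $Z_{ac}=1$ otherwise. Then $|Z_{ac}|=3$ when $(X,Y)=(a,c)$ and $f(a,c)=-1$. In all other cases $|Z_{ac}|=1$. Hence
$$f(X,Y)=5-\sum_{a,c}|Z_{ac}|.\tag{9}$$

Each $\pm Z_{ac}$, as well as the constant $1=1+1-1$, is a sum of three stored tables. Apply (8) to these $J=8K+1$ triples, with uniform weights. A cell representing a value $Z\in\{\pm1,\pm3\}$ now holds $v_1(y)+\tau Z$ for $|y|\le\sigma$, where
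$$\tau=\frac{\sigma}{3J},\qquad v_1=\frac vJ+\Big(1-\frac1J\Big)b.$$
The slopes $s^-,s^+$ of $v_1$ differ by at least half the gap of the blank.

Next apply a shear. On a branch of slope $s$, the solution of $u=s(2y-u)+\tau Z$ satisfies
$$2y-u=\frac{2y-\tau Z}{1+s}.$$
For $|y|\le\tau/2$, this argument has absolute value at most $4\tau\le\sigma$. It is nonpositive if $Z>0$ and nonnegative if $Z<0$. Put $\alpha^\pm=1/(1+s^\pm)$. On $|y|\le\tau/2$, the cell therefore holds
$$\alpha^-\tau Z+2(1-\alpha^-)y\quad\text{if }Z>0,\qquad \alpha^+\tau Z+2(1-\alpha^+)y\quad\text{if }Z<0.$$
Let $\kappa=\alpha^+-\alpha^-$, so that $(s^--s^+)/9\le\kappa\le1/3$. The cells for $Z$ and $-Z$ sum to
$$-\kappa\tau|Z|+2(2-\alpha^--\alpha^+)y.$$
In particular, the slope of this sum does not depend on $Z$.

Finally, apply (8) with one average for each of the $K$ outputs. Give relative weight $1$ to each of its eight tables $\pm Z_{ac}$, and relative weight $\rho=5\kappa/\alpha^-\le5$ to the constant. By (9), every output is now stored in a common format $(v',\sigma')$, where
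$$\sigma'=\frac{\kappa\tau}{K(8+\rho)}\le\frac\tau2.$$
Here $v'$ is an average of the current blank and one linear function, so it is a wedge.

*Evaluating the formula.* Use one round for each gate of the quantifier-free part of $\Phi$. The round copies the existing tables and adds the gate and its negation.

Then eliminate the quantifiers from the innermost outwards. If a table on $k$ variables is stored at $A$, its restrictions to $w_k=0$ and $w_k=1$ are stored at $A$ and $A+3^{k-1}$ in the same format. One round stores their AND or OR, its negation and the constants. Let $j^*$ be the base of the final truth value.

There are polynomially many rounds. Each multiplies $W$ by a polynomial factor, and no address depends on $\eta$. Each multiplies $\sigma$ by at least $\eta(2/9)^T/\mathrm{poly}(|\Phi|)$, which gives the stated lower bound. The weights $\rho$ depend only on the slopes of $v$ and $b$. These slopes are updated by rational maps with uniformly bounded derivatives on $[1/2,2]$, so $B+O(T)$ bits of working precision suffice. ∎

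## 6. ONE LINEAR AND ONE CUBIC SUPPLIER

We now prove the lower bound in Theorem 2 by reduction from the PSPACE-complete problem of evaluating a quantified Boolean formula [11]. The machine needs a corner in each of exponentially many cells. The linear supplier provides one corner, and quadratic suppliers copy it. The cubic supplier then cancels the accumulated change in slope, so that all cells behave alike.

Take $H$, $j^*$ and the $T$ steps from Lemma 6. Choose an integer $D$ of polynomial bit length such that $[-D+3,D-3]$ contains $j^*$ and the supports of $H$ and of all mixes. Let $N$ be the least power of two with $N\ge4\cdot5^TD$, and set $\eta=1/(8N)$.

Let $\delta$ be a small power of two, chosen at the end, and put $\varepsilon=\delta^2$. The notation $O^*(\cdot)$ hides factors polynomial in $N$ and independent of $\delta$.

### 6.1 Creating the cells

The last supplier has marginal cost $x$. Prepend a linear supplier whose price is $3N$ with probability $\varepsilon$ and $2$ otherwise. The price curve is now $r$ on $[0,2]$ and $2-2\varepsilon+\varepsilon\min\{r,3N\}$ beyond.

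Prepend a cubic supplier whose marginal cost is $2\eta\varepsilon x^2$ or $(x/\varepsilon)^2$, with equal probability. Let $3\le r\le6N$. In the first case $\pi<2$, so the leftover equals $\pi$ and
$$\pi=2\eta\varepsilon(r-\pi)^2=2\eta\varepsilon r^2+O^*(\varepsilon^2).$$
In the second case the supplier sells at most $2\varepsilon$, which lowers the price by at most $2\varepsilon^2$. On $[3,6N]$ we obtain
$$P(r)=1-\varepsilon+\varepsilon F_0(r)+O^*(\varepsilon^2),\qquad F_0(r)=\eta r^2+\tfrac12\min\{r,3N\}.$$

Suppose that a curve has this form on some interval, with $F_0$ replaced by a function $G$ whose values and Lipschitz constant are $O^*(1)$. Prepend a quadratic supplier of size $t=O^*(1)$. The trial price $1-\varepsilon+\varepsilon G(r-t)$ leaves demand $r-t+O^*(\varepsilon)$. If this lies in the interval, (2) shows that the trial price is correct to within $O^*(\varepsilon^2)$. A supplier of random size thus replaces $G(r)$ by $\mathbb E\,G(r-t)$, and the errors from successive suppliers add.

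Prepend $\log_2N$ quadratic suppliers whose sizes are uniform on $\{0,2^i\}$, for $0\le i<\log_2N$. Their total size $\xi_1$ is uniform on $\{0,\dots,N-1\}$. Prepend one more of size $2N+\xi_2$, where
$$\Pr[\xi_2=k]=\tfrac12U(k+N)+\tfrac12U(k)-2N\delta\,(H''_k-H''_{k-1}).$$
Here $H''_k=H_{k+1}-2H_k+H_{k-1}$, and $U$ is the uniform distribution on a symmetric subset of $[-D,D]$ that has polynomial size and contains the support of the last term. That term has zero sum and zero first moment, so for small $\delta$ this is a probability distribution with mean $-N/2$.

Put $\xi=\xi_1+\xi_2$, so that $\mathbb E\xi=-1/2$ and $|\xi|\le N+D$. For $|z|\le N/2$, we have $3N+z-\xi\in[N,5N]$, and hence
$$P(5N+z)=1-\varepsilon+\varepsilon F(z)+O^*(\varepsilon^2),\qquad F(z)=\mathbb E\,F_0(3N+z-\xi).$$

Without the term in $\delta$, the variable $\xi$ would be uniform on $\{-N,\dots,N-1\}$ plus an independent sample from $U$. That term adds $-2\delta(H''_k-H''_{k-N})$ to $\Pr[\xi=k]$. Summing over $k>j$ gives, for $|j|\le N/2$,
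$$\Pr[\xi>j]=\frac{N-1-j}{2N}+2\delta(H_{j+1}-H_j).$$
For $z\in(j,j+1)$, it follows that
$$\begin{aligned}F'(z)&=2\eta\big(3N+z+\tfrac12\big)+\tfrac12\Pr[\xi>j]\\&=1+\eta\big(2(z-j)-1\big)+\delta(H_{j+1}-H_j).\end{aligned}$$
Let $c=F(0)-\delta H_0$. Integrating gives $F(j)=c+j+\delta H_j$. More generally, for integer $j$ and $|j|,|y|\le5^TD$,
$$F(j+\delta y)=c+j+\delta\big(y-\eta|y|+H_j\big)+O^*(\delta^2).\tag{10}$$
The number $c=O(N)$ is computable exactly in polynomial time. For each value of $\xi_2$, one only needs to sum linear and quadratic terms over ranges of consecutive integers.

### 6.2 Running the program

Given a *frame* $(R,L,\Pi)$, define
$$\hat g_j(y)=\frac{P(R+L(j+\delta y))-\Pi-\varepsilon j}{\varepsilon\delta}.$$
We prepend one quadratic supplier for each step of the program. After $k$ steps we maintain a frame with $R\ge5NL$ and $\Pi=1+O^*(\varepsilon)$, such that
$$|\hat g_j(y)-g_j(y)|\le e_k\qquad\text{for }|j|,|y|\le Y_k:=5^{T-k}D.\tag{11}$$
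By (7) and (10), the frame $(5N,1,1-\varepsilon+\varepsilon c)$ satisfies this with $e_0=O^*(\delta)$. For the next step, fix $|j|,|y|\le Y_{k+1}$.

*Shear.* Prepend a supplier of size $t=L/\varepsilon$, and use the new frame $(R+t\Pi,\,2L,\,\Pi)$. Let $u=Sg_j(y)$. At demand $r=R+t\Pi+2L(j+\delta y)$, try the price $\hat\pi=\Pi+\varepsilon j+\varepsilon\delta u$. Then
$$r-t\hat\pi=R+L\big(j+\delta(2y-u)\big).$$
We have $g_j(2y-u)=u$ and $|2y-u|\le4Y_{k+1}+1\le Y_k$. By (2) and (11), the true price is within $\varepsilon\delta e_k$ of $\hat\pi$. We may thus take $e_{k+1}=e_k$.

*Mix.* Round $\mu$ to a dyadic distribution $\hat\mu$ on its support, with $\|\hat\mu-\mu\|_1\le\delta$. Let $\bar d$ be the mean of $\hat\mu$. Prepend a supplier that has size $t_d=L(d+D)/\Pi$ with probability $\hat\mu(d)$, and use the new frame $(R+DL,\,L,\,\Pi-\varepsilon\bar d)$.

At demand $r=R+DL+L(j+\delta y)$ and for realization $d$, try the price
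$$\hat\pi_d=\Pi+\varepsilon(j-d)+\varepsilon\delta\,g_{j-d}(y).$$
Since $\hat\pi_d/\Pi=1+O^*(\varepsilon)$ and $\varepsilon=\delta^2$,
$$r-t_d\hat\pi_d=R+L(j-d+\delta y'),\qquad y'=y+O^*(\delta).$$
Both $|j-d|$ and $|y'|$ are at most $Y_k$, and $g_{j-d}$ is 2-Lipschitz. By (2) and (11), the true price is within $\varepsilon\delta(e_k+O^*(\delta))$ of $\hat\pi_d$. Averaging over $d$ and accounting for the rounding gives $e_{k+1}=e_k+O^*(\delta)$.

*Proof of Theorem 2.* After $T$ steps, $e_T=O^*(\delta)$. Let $\sigma_0=\eta^{\mathrm{poly}(|\Phi|)}$ be the lower bound in Lemma 6, which does not depend on $\delta$. Choose $\delta$ of order $\sigma_0N^{-c_0}$ for a sufficiently large constant $c_0$. Then all the smallness conditions above hold, and $e_T\le\sigma_0/2$. Since $\log N$ is polynomial in $|\Phi|$, the instance can be constructed in polynomial time.

In the final frame, take the demand $C=R+Lj^*$. By (11), the number
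$$P(C)-\Pi-\varepsilon j^*$$
is at least $\varepsilon\delta\sigma_0/2$ if $\Phi$ is true, and at most $-\varepsilon\delta\sigma_0/2$ otherwise. One call to PRICE therefore decides $\Phi$. Only two suppliers are not quadratic, and Lemma 2, applied with a quadratic supplier, preserves this. ∎

Two questions remain open. We do not know whether linear and quadratic suppliers alone give PSPACE-hardness. Their price curves are always concave, which rules out the repeating pattern (10). We also do not know the complexity when all coefficients lie in a fixed interval $[\ell,u]$, as they do in the competitive analysis of [1].
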